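# Lower bounds for the evaluation of gap functions for generalized vector quasivariational inequalities

Claude

*Autonomous unpublished manuscript*

The cost of evaluating the gap function of Long and Huang is studied for generalized vector quasivariational inequalities in $R^n$, $n\ge2$, with a fixed number $l\ge2$ of criteria and normalized compact convex data. The worst-case number of convex programs over the operator set needed for accuracy $\varepsilon$ is shown to lie between $c\,\varepsilon^{-(l-1)+Cn^{-1/3}}$ and $C\varepsilon^{-(l-1)+1/n}$, where $c$ and $C$ depend only on $l$. In particular, a grid search over scalarizations has optimal order when $n\ge\log^3(1/\varepsilon)$. For two criteria the order is $\varepsilon^{-1/2}$ in the plane and polynomially larger in every higher dimension. For explicitly given polytopes of unrestricted dimension, the exponent $l-1$ is optimal under the strong exponential time hypothesis. The lower bounds already hold for recognizing a solution, so they apply to the zero test of every gap function.

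*MSC2020:* primary 49J40; secondary 90C29, 90C60.

*Keywords:* vector quasivariational inequality, gap function, scalarization, oracle complexity, lower bound.

## 1. Introduction

Vector variational inequalities go back to Giannessi [1980], and gap functions are a standard means of turning them into optimization problems. Yang and Yao [2002] gave a gap function for set-valued operators, and Li and He [2005] extended it to a wider class of inequalities. Long and Huang [2008] extended it further to moving constraint sets. In the basic case their function is

$$\varphi(x)=\max_{t\in T(x,x)}\ \min_{y\in K(x)}\ \max_{1\le i\le l}\ \big(t(y-x)\big)_i. \tag{1}$$

Their motivation is that optimization algorithms can then be applied. This presupposes that $\varphi$ can be evaluated.

For convex data and one criterion, evaluating $\varphi(x)$ is a single convex program. For $l$ criteria, accuracy $\varepsilon$ is reached by solving one convex program for each of $O(\varepsilon^{-(l-1)})$ weight vectors on a grid. One might expect to do much better. A convex body in $R^l$ is approximated within $\varepsilon$ by $O(\varepsilon^{-(l-1)/2})$ supporting halfspaces [Dudley 1974], and the adaptive sandwich algorithm achieves this square-root saving for convex curves [Rote 1992].

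The closest known lower bounds come from game theory. When $T(x,x)$ and $K(x)$ are polytopes given by their vertices, $-\varphi(x)$ is a minmax value of a three-player game. Borgs et al. [2010] and Hansen et al. [2008] proved that such values are hard to approximate. Hansen [2019] showed that the exact problem is complete for the existential theory of the reals. In these results the number of strategies that corresponds to $l$ is unbounded. Matsui [1996] showed that a nonconvexity of fixed dimension can already make a program NP-hard. None of these results determines the exponent of $1/\varepsilon$ for a fixed number of criteria.

In this paper we show that the square-root saving is not available in general, and that the exponent $l-1$ of the grid is the best dimension-free one. Let $Q(n,l,\varepsilon)$ be the number of convex programs over $T(x,x)$ that a randomized algorithm needs in the worst case to find $\varphi(x)$ within $\varepsilon$, for normalized compact convex data in $R^n$. The convex programs may be arbitrary and chosen adaptively. For $n,l\ge2$ and $0<\varepsilon<1/2$ we prove

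$$c_l\,\varepsilon^{-(l-1)+C_l n^{-1/3}}\ \le\ Q(n,l,\varepsilon)\ \le\ C_l\,\varepsilon^{-(l-1)+1/n}$$

(Theorems 2.1 and 3.1). Thus the grid can be beaten in each fixed dimension, but the gain in the exponent tends to zero as $n$ grows. For two criteria, the square-root law holds when $n=2$ and fails for every $n\ge3$ (Theorem 3.2). For explicit polytopes with $n$ part of the input, the exponent $l-1$ is also optimal for running time, assuming the strong exponential time hypothesis (Theorem 4.1). All the lower bounds use a constant polytope of operators and a constant constraint set.

## 2. Evaluation of gap functions for generalized vector quasivariational inequalities

Throughout, $n,l\ge2$, $m=l-1$ and $0<\varepsilon<1/2$. Let $|\cdot|$ be the Euclidean norm, $B$ the closed unit ball of $R^n$, and $\Delta=\{\lambda\in R^l_+:\sum_i\lambda_i=1\}$. Let $\mathcal M$ be the set of $l\times n$ matrices whose rows lie in $B$, so that $|t^\top\lambda|\le\|\lambda\|_1$ for $t\in\mathcal M$ and $\lambda\in R^l$. The support function of a compact convex set $D$ is denoted by $\sigma_D$. The symbols $c_l$ and $C_l$ denote positive constants depending only on $l$.

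Let $E\subset R^n$, $K:E\to2^E$ and $T:E\times E\to2^{R^{l\times n}}$. We consider the generalized vector quasivariational inequality (GVQVI) that asks for $x\in E$ and $t\in T(x,x)$ with

$$x\in K(x)\quad\text{and}\quad t(y-x)\notin-\operatorname{int}R^l_+\qquad\text{for all }y\in K(x). \tag{2}$$

This is problem (1) of [Long and Huang 2008] with $\eta(y,x)=y-x$ and $h=0$. A *gap function* is a nonpositive function on $\{x:x\in K(x)\}$ that vanishes exactly at the solutions. Theorem 2.1 of that paper shows that $\varphi$ is one.

At the point $x$ where $\varphi$ is evaluated, we assume that

(i) $K(x)$ is compact and convex, and $x\in K(x)\subset x+B$;

(ii) $\mathcal T=T(x,x)$ is a nonempty compact convex subset of $\mathcal M$.

**Lemma 2.1.** *With $D=x-K(x)$,*

$$-\varphi(x)=\min_{\lambda\in\Delta}\ \min_{t\in\mathcal T}\ \sigma_D(t^\top\lambda). \tag{3}$$

*Proof.* The inner maximum in (1) equals $\max_{\lambda\in\Delta}\langle t^\top\lambda,y-x\rangle$. For fixed $t$, the minimax theorem allows us to exchange it with the minimum over $y$. □

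**Definition 2.1.** A *query* is a lower semicontinuous convex function $F:R^{l\times n}\to R\cup\{+\infty\}$. An *oracle* for $\mathcal T$ assigns to each query a minimizer of $F$ over $\mathcal T$. An algorithm knows $x$ and $K(x)$, learns about $\mathcal T$ only through queries, and is otherwise unrestricted. We denote by $Q(n,l,\varepsilon)$ the least number of queries with which a randomized algorithm finds $\varphi(x)$ within $\varepsilon$ with probability at least $2/3$, for all data satisfying (i) and (ii) and every oracle.

Linear optimization over $\mathcal T$, projection onto $\mathcal T$, separation from $\mathcal T$ and the inner minimization in (3) each cost one query.

**Definition 2.2.** A *basic instance* has $E=B$, $K\equiv B$ and $T\equiv\mathcal T$, where $\mathcal T\subset\mathcal M$ is a nonempty polytope. We denote by $Q_0(n,l,\varepsilon)$ the least number of queries with which a randomized algorithm decides, with probability at least $2/3$, whether $0$ solves a basic instance, given the promise that $\varphi(0)=0$ or $\varphi(0)<-2\varepsilon$.

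For a basic instance, (3) becomes

$$-\varphi(0)=\min\{|t^\top\lambda|:\lambda\in\Delta,\ t\in\mathcal T\}. \tag{4}$$

Both $\varphi(0)=0$ and $\varphi(0)=-1$ occur, so $1\le Q_0\le Q$.

**Remark 2.1.** All gap functions have the same zeros. A lower bound for $Q_0$ is therefore a lower bound for testing whether any gap function vanishes at a given point.

**Remark 2.2.** The order of the quantifiers in (2) matters. The KKM argument for Theorem 3.1 of [Long and Huang 2008] yields an operator $t$ that may depend on $y$. The gap function of that weaker problem is the minimum over $K(x)$ of the convex function $y\mapsto\max_i\max_{t\in\mathcal T}(t(y-x))_i$. A value and a subgradient cost $l$ linear queries. Hence the center of gravity method [Nemirovski and Yudin 1983] finds this minimum with $O(ln\log(1/\varepsilon))$ queries.

We first show that the grid is not optimal in any fixed dimension.

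**Theorem 2.1.** *Under* (i) *and* (ii), *a deterministic algorithm finds $\varphi(x)$ within $\varepsilon$ using at most $C_l\,\varepsilon^{-(l-1)+1/n}$ queries.*

*Proof.* Put $\delta=\varepsilon/3$. Strictly convex bodies are dense in the Hausdorff metric, so there is one, $D'$, with $D\subset D'\subset D+\delta B\subset2B$. Replacing $\sigma_D$ by $\sigma=\sigma_{D'}$ changes (3) by at most $\delta$. The function $\sigma$ is nonnegative, 2-Lipschitz and differentiable away from $0$, with gradients in $\partial D'$.

Round $\lambda_3,\dots,\lambda_l$ down to multiples of $\delta/(4l)$ and add the excess to $\lambda_1$. This changes $\sigma(t^\top\lambda)$ by at most $\delta$. The rounded vectors lie on at most $(1+4l/\delta)^{l-2}$ segments in $\Delta$. Let $\lambda(s)$, $0\le s\le1$, be an affine parametrization of one of them. It suffices to find the minimum of

$$g(s)=\min_{t\in\mathcal T}\sigma(t^\top\lambda(s))$$

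within $\delta$ using $O(\delta^{-1+1/n})$ queries, with an absolute implied constant.

One query gives $g(s)$ and a minimizer $t_s$. If $g(s)=0$, the minimum has been found and we stop. Otherwise put $y_s=\nabla\sigma(t_s^\top\lambda(s))\in\partial D'$. The optimality of $t_s$ gives

$$\langle t^\top\lambda(s),y_s\rangle\ge g(s)\qquad\text{for all }t\in\mathcal T. \tag{5}$$

Query $s=0$ and $s=1$, and then proceed in stages $k=0,1,\dots$. At stage $k$ there is a family of candidate dyadic intervals of length $h=2^{-k}$ whose endpoints have been queried. The first candidate is $[0,1]$. Let $\mu$ be the least value of $g$ found before the stage. Let $P\supset\mathcal T$ be the set of matrices in $\mathcal M$ that satisfy all inequalities (5) found before the stage. Call a candidate $I$ *live* if there are $s_I\in I$ and $t_I\in P$ with

$$\sigma(t_I^\top\lambda(s_I))\le\mu-\delta. \tag{6}$$

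Discard the other candidates, query the midpoints of the live ones, and take their halves as the next candidates. Stop when no candidate is live. On a discarded interval we have $g>\mu-\delta$, so the final value of $\mu$ is within $\delta$ of $\min g$.

It remains to count the live intervals of one stage. For a live $I$, put $b_I=t_I^\top(\lambda(1)-\lambda(0))$, so that $|b_I|\le2$. By (5) and (6), every $s$ queried before the stage satisfies

$$(s-s_I)\langle b_I,y_s\rangle\ge\delta.$$

Let $y(I)$ be the vector $y_s$ at the right endpoint of $I$. Then $\langle b_I,y(I)\rangle\ge\delta/h$. This forces $h\ge\delta/4$, so the procedure stops. If $J$ is a live interval to the left of $I$, then $\langle b_I,y(J)\rangle<0$. Hence the points $y(I)\in\partial D'$ are $\gamma$-separated, where $\gamma=\delta/(2h)\le2$.

The metric projection onto $D'$ is nonexpansive and maps the sphere of radius 2 onto $\partial D'$. So these points lift to $\gamma$-separated points of that sphere. Comparing volumes, their number is at most

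$$\frac{(2+\gamma/2)^n-(2-\gamma/2)^n}{(\gamma/2)^n}\le2n\Big(1+\frac4\gamma\Big)^{n-1}\le\Big(\frac{48h}{\delta}\Big)^{n-1},$$

where we used $2n\le4^{n-1}$. Their number is also at most $1/h$. The two bounds agree at $h=(\delta/48)^{1-1/n}$. Summing a geometric series on each side of this value, we use at most $2+4(48/\delta)^{1-1/n}$ queries. □

## 3. Lower bound theorems for generalized vector quasivariational inequalities

The preceding proof points to the configurations that make evaluation expensive.

**Definition 3.1.** Let $\delta>0$. A *$\delta$-ladder of size $N$ in $R^d$* consists of numbers $0\le s_1<\dots<s_N\le1$ and vectors $b_i,y_i$ in the unit ball of $R^d$ such that

$$\langle b_i,y_i\rangle=0\ \text{ for all } i,\qquad (s_i-s_j)\langle b_j,y_i\rangle\ge\delta\ \text{ for all } i\ne j.$$

We shall use two standard probabilistic results.

**Lemma 3.1** (Hanson–Wright inequality; [Rudelson and Vershynin 2013, Theorem 1.1]). *There is an absolute constant $c>0$ such that, for a vector $\xi$ of independent uniform signs, a nonzero square matrix $A$ with zero diagonal, and $\tau>0$,*

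$$\Pr\big(|\xi^\top A\xi|>\tau\big)\le2\exp\big(-c\min\{\tau^2/\|A\|_{HS}^2,\ \tau/\|A\|\}\big).$$

**Lemma 3.2** (Lovász local lemma; [Alon and Spencer 2016, Lemma 5.1.1]). *Consider finitely many events, each determined by a subset of a family of independent random variables. Write $G\sim G'$ if $G\ne G'$ and their subsets meet. Suppose that numbers $w_G\in[0,1)$ satisfy $\Pr(G)\le w_G\prod_{G'\sim G}(1-w_{G'})$ for all $G$. Then with positive probability none of the events occurs.*

The next lemma turns ladders into hard instances. Its use of midpoints is a version of the hiding-set argument of Kaibel and Weltge [2015].

**Lemma 3.3.** *Let $n\ge md$.*

(a) *If $R^d$ contains a $\delta$-ladder of size $N\ge2$ and $\varepsilon<\delta/(8m^2)$, then $Q_0(n,l,\varepsilon)\ge N^m/3$.*

(b) *Let $\alpha\ge1$ and let $M\ge2$ be an integer. If $R^d$ contains an $(N^{-\alpha}/52)$-ladder of size $N$ for every $N=M^L$, $L\ge1$, then*

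$$Q_0(n,l,\varepsilon)\ge\tfrac13(416m^2M)^{-m}\,\varepsilon^{-m/\alpha}.$$

*Proof.* (a) Regard $(R^d)^m$ as a subspace of $R^n$. For $j=(j_1,\dots,j_m)\in\{1,\dots,N\}^m$, define the matrix $t_j$ by

$$t_j^\top\lambda=\frac1{\sqrt m}\Big(\Big(\lambda_a-\frac{s_{j_a}}m\sum_{k=1}^l\lambda_k\Big)b_{j_a}\Big)_{a=1}^m,\qquad\lambda\in R^l.$$

Taking $\lambda$ to be a coordinate vector shows that $t_j\in\mathcal M$. Put

$$\mathcal T_0=\operatorname{co}\{\tfrac12(t_j+t_{j'}):j\ne j'\},\qquad\mathcal T_j=\operatorname{co}(\mathcal T_0\cup\{t_j\}).$$

There is $\lambda\in\Delta$ with $\lambda_a=s_{j_a}/m$ for $a\le m$, and it satisfies $t_j^\top\lambda=0$. By (4), $\varphi(0)=0$ for each $\mathcal T_j$.

Now let $\lambda\in\Delta$ be arbitrary. For each $a\le m$, choose $i_a$ so that $s_{i_a}$ is nearest to $m\lambda_a$, and put $y=m^{-1/2}(y_{i_a})_{a=1}^m\in B$. Then

$$\langle t_j^\top\lambda,y\rangle=\frac1{m^2}\sum_{a=1}^m(m\lambda_a-s_{j_a})\langle b_{j_a},y_{i_a}\rangle.$$

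A summand with $j_a=i_a$ vanishes. A summand with $j_a\ne i_a$ is at least $\delta/2$, because $(m\lambda_a-s_{j_a})/(s_{i_a}-s_{j_a})\ge1/2$. So the expression is $0$ for $j=i$ and at least $\delta/(2m^2)$ for all other $j$. It follows that $|t^\top\lambda|\ge\delta/(4m^2)$ on $\mathcal T_0$. Hence $\varphi(0)<-2\varepsilon$ for $\mathcal T_0$.

We claim that for each query $F$, at most one $j$ satisfies $\min_{\mathcal T_j}F<\min_{\mathcal T_0}F$. Suppose that $j\ne j'$ both do. Write the minimizers as

$$p=(1-\beta)w+\beta t_j,\qquad p'=(1-\beta')w'+\beta't_{j'},$$

with $w,w'\in\mathcal T_0$ and $\beta,\beta'\in(0,1]$. The point $(\beta'p+\beta p')/(\beta+\beta')$ is a convex combination of $w$, $w'$ and $\frac12(t_j+t_{j'})$, so it lies in $\mathcal T_0$. By convexity, $F$ is smaller than $\min_{\mathcal T_0}F$ at this point. This contradiction proves the claim.

Fix an oracle for $\mathcal T_0$, and let the oracle for $\mathcal T_j$ give the same answer whenever that answer is valid. Consider an algorithm making at most $q$ queries. For each random seed, its run on $\mathcal T_j$ differs from its run on $\mathcal T_0$ for at most $q$ indices $j$. If the algorithm is correct, the two runs differ with probability at least $1/3$ for every $j$. Summing over $j$ gives $q\ge N^m/3$.

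(b) Put $N_*=(416m^2\varepsilon)^{-1/\alpha}$. If $N_*>M$, apply (a) with the largest power $N$ of $M$ that is smaller than $N_*$. This gives $Q_0\ge\frac13(N_*/M)^m$. If $N_*\le M$, the same inequality follows from $Q_0\ge1$. Finally, $N_*\ge(416m^2)^{-1}\varepsilon^{-1/\alpha}$. □

Every ladder of size $N\ge2$ has $\delta\le1/(N-1)$. The main construction comes close to this in a dimension independent of $N$.

**Lemma 3.4.** *There is an absolute integer constant $C_0$ such that, for all integers $W,L\ge1$, the space $R^{C_0W^3}$ contains an $(N^{-1-2/W}/48)$-ladder of size $N=2^L$.*

*Proof.* We index the ladder by the words $i=(i_0,\dots,i_{L-1})\in\{-1,1\}^L$ in lexicographic order. For $0\le k<L$, the prefix $i|k=(i_0,\dots,i_{k-1})$ is called a *node* of depth $k$. Two distinct words *split* at $\kappa$ if $\kappa$ is the first position where they differ. Put

$$a_k=e^{-k/W}\Big(\frac1W+\Big(\frac23\Big)^{L-k}\Big),\qquad A_k=\sum_{k\le k'<L}a_{k'}.$$

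Since $W(1-e^{-1/W})>1/2$, we have $A_k\le4e^{-k/W}$.

*Step 1: an antisymmetric kernel.* To each node $\alpha$ we attach a unit vector $e_\alpha\in R^q$. The vectors and $q$ are chosen in Step 2. On $R^q\times R^q$ let

$$\Omega((v,u),(v',u'))=\langle v,u'\rangle-\langle u,v'\rangle.$$

Define

$$p_{i,k}=\sqrt{a_k}\,(e_{i|k},\ i_ke_{i|k}),\qquad p_i=\sum_kp_{i,k},\qquad z_i=\sum_{k<k'}\Omega(p_{i,k},p_{i,k'}),$$

$$\theta(j,i)=\Omega(p_j,p_i)-z_i+z_j.$$

The kernel $\theta$ is antisymmetric. The terms $z_i$ and $z_j$ serve to cancel the contribution of a common prefix. Indeed, let $i$ and $j$ split at $\kappa$, and put

$$\bar p=\sum_{k<\kappa}p_{i,k}=\sum_{k<\kappa}p_{j,k},\qquad P_i=p_i-\bar p,\qquad Z_i=\sum_{\kappa\le k<k'}\Omega(p_{i,k},p_{i,k'}),$$

with $P_j$ and $Z_j$ defined likewise. Then

$$\Omega(p_j,p_i)=\Omega(\bar p,P_i-P_j)+\Omega(P_j,P_i),\qquad z_i-z_j=\Omega(\bar p,P_i-P_j)+Z_i-Z_j.$$

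Moreover,

$$\Omega(p_{j,k},p_{i,k'})=\sqrt{a_ka_{k'}}\,(i_{k'}-j_k)\langle e_{j|k},e_{i|k'}\rangle,$$

and for $k,k'\ge\kappa$ the two nodes coincide only when $k=k'=\kappa$. Therefore

$$\theta(j,i)=\Omega(P_j,P_i)-Z_i+Z_j=a_\kappa(i_\kappa-j_\kappa)+R_{ij}, \tag{7}$$

where $R_{ij}$ is a sum of the form

$$\sum_{\{\alpha,\alpha'\}}c_{\alpha\alpha'}\langle e_\alpha,e_{\alpha'}\rangle \tag{8}$$

over pairs of distinct prefixes of $i$ or $j$ of depth at least $\kappa$. If $\alpha$ and $\alpha'$ have depths $k$ and $k'$, then $|c_{\alpha\alpha'}|\le4\sqrt{a_ka_{k'}}$, because each pair occurs at most twice in (7). The coefficient depends only on letters in positions up to $\max\{k,k'\}$.

The quantities $z_i$ and $|p_i|^2-2A_0$ are also sums of the form (8) with these properties, if we take $\kappa=0$ and $j=i$. We thus have three types of sums.

*Step 2: choice of the vectors.* We show that, for some $q=O(W^3)$, the vectors can be chosen so that

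$$\text{every sum of these three types has absolute value at most } e^{-\kappa/W}/W. \tag{9}$$

Divide each sum into blocks. For $\nu=1,2,\dots$, the block of *order* $r=\nu W$ consists of the terms whose deeper node has depth in $[\kappa+r-W,\ \kappa+r)$. A block of order $r$ involves at most $2r$ nodes. It is determined by its type, the node $i|\kappa$, and the letters of $i$ and $j$ in positions $\kappa,\dots,\kappa+r-1$. We identify blocks for which these data agree, and we omit zero blocks.

If a block of order $r$ involves a given node, then $i|\kappa$ is one of at most $r$ prefixes of that node. So each node is involved in at most $3r4^r\le16^r$ blocks of order $r$. A block has at most two nodes of each depth, so its coefficient vector $\mathbf c$ satisfies

$$|\mathbf c|\le8\sqrt{A_\kappa A_{\kappa+r-W}}\le32\,e^{-\kappa/W}e^{-(\nu-1)/2}. \tag{10}$$

Choose the $e_\alpha$ independently and uniformly from $\{\pm q^{-1/2}\}^q$. A block is then a quadratic form in independent signs. Its matrix has zero diagonal, Hilbert–Schmidt norm at most $|\mathbf c|/\sqrt q$ and operator norm at most $|\mathbf c|/q$. Call a block of order $r$ *bad* if its absolute value exceeds

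$$C_1|\mathbf c|\big(\sqrt{r/q}+r/q\big).$$

By Lemma 3.1, for a suitable absolute constant $C_1\ge1$ this event has probability at most $2^{-9r}$.

Give this event the weight $2^{-7r}$. The weights of the events involving a given node sum to at most $\sum_{r\ge1}8^{-r}=1/7$. For a block of order $r$, the product in Lemma 3.2 is therefore at least $(6/7)^{2r}\ge2^{-2r}$. Hence there is a choice of vectors with no bad block.

Take $q=\lceil448C_1\rceil^2W^3$. Since $q\ge W$, (10) shows that each sum has absolute value at most

$$64C_1e^{-\kappa/W}\sqrt{W/q}\ \sum_{\nu\ge1}\nu e^{-(\nu-1)/2}\le448C_1e^{-\kappa/W}\sqrt{W/q}\le e^{-\kappa/W}/W.$$

This proves (9).

*Step 3: the ladder.* By (9), $|z_i|\le1$ and $|p_i|^2\le2A_0+1\le9$. If $i>j$ split at $\kappa$, then $|R_{ij}|\le a_\kappa$, and (7) gives $\theta(j,i)\ge a_\kappa$. With $J(v,u)=(-u,v)$, put

$$y_i=\tfrac14(p_i,\ z_i,\ 1),\qquad b_j=\tfrac14(Jp_j,\ -1,\ z_j).$$

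These vectors lie in the unit ball of $R^{2q+2}$, and $\langle b_j,y_i\rangle=\theta(j,i)/16$.

Exactly $2^k$ pairs of consecutive words split at $k$. Put

$$Z=\sum_{k<L}\frac{2^k}{a_k}\le2^Le^{L/W}\sum_{r\ge1}\Big(\frac34\Big)^r\le3N^{1+2/W}.$$

Place the numbers $s_i$ increasingly in $[0,1]$, with a gap of $1/(Za_k)$ between consecutive words that split at $k$. If $i>j$ split at $\kappa$, then some consecutive pair between them also splits at $\kappa$, so $s_i-s_j\ge1/(Za_\kappa)$. Therefore

$$(s_i-s_j)\langle b_j,y_i\rangle\ge\frac1{16Z}\ge\frac{N^{-1-2/W}}{48}.$$

Antisymmetry of $\theta$ gives the same inequality for $i<j$, and also $\langle b_i,y_i\rangle=0$. Finally, $2q+2\le C_0W^3$ for an absolute integer $C_0$. □

**Theorem 3.1.** *For all $n,l\ge2$ and $0<\varepsilon<1/2$,*

$$Q(n,l,\varepsilon)\ge Q_0(n,l,\varepsilon)\ge c_l\,\varepsilon^{-(l-1)+C_ln^{-1/3}}.$$

*Proof.* Put $C_l=4m(mC_0)^{1/3}$. If $n<mC_0$, the exponent of $\varepsilon$ is positive, and $Q_0\ge1$ suffices.

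Otherwise let $W=\lfloor(n/(mC_0))^{1/3}\rfloor$. Then $n\ge mC_0W^3$ and $2m/W\le C_ln^{-1/3}$. By Lemma 3.4, we may apply Lemma 3.3(b) with $M=2$ and $\alpha=1+2/W$. The result follows because $m/\alpha\ge m-2m/W$. □

**Corollary 3.1.** *If $n\ge\log^3(1/\varepsilon)$, then*

$$c_l\,\varepsilon^{-(l-1)}\le Q_0(n,l,\varepsilon)\le Q(n,l,\varepsilon)\le C_l\,\varepsilon^{-(l-1)}.$$

*Proof.* In this range $\varepsilon^{n^{-1/3}}\ge1/e$. Apply Theorems 2.1 and 3.1. □

We next construct ladders in dimensions two and three.

**Example 3.1.** Let $s_i=i/N$, $y_i=(1,s_i)/\sqrt2$ and $b_i=(-s_i,1)/\sqrt2$. Then $\langle b_j,y_i\rangle=(s_i-s_j)/2$. This is an $(N^{-2}/2)$-ladder of size $N$ in $R^2$.

**Example 3.2.** Let $M=10^4$. We construct an $(N^{-1.98}/52)$-ladder of size $N=M^L$ in $R^3$. For $p=(u,v,z)$ and $p'=(u',v',z')$, put

$$\theta(p',p)=z-z'-v'(u-u').$$

On the box $U=[-0.2,0.2]^2\times[-0.01,1.01]$ we have $|\theta|\le1.1$. Consider the curve

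$$\Gamma(s)=\big(u(s),\ v(s),\ s+\tfrac12u(s)v(s)\big),\qquad u(s)=\tfrac1{10}\cos100s,\quad v(s)=\tfrac1{10}\sin100s.$$

With $\tau=s-s'$, direct calculation gives

$$\theta(\Gamma(s'),\Gamma(s))=\tau+\tfrac1{200}\sin100\tau+\tfrac12\big(u(s)-u(s')\big)\big(v(s)-v(s')\big).$$

The last term has absolute value at most $(1-\cos100\tau)/200$. Hence

$$\operatorname{sgn}(\tau)\,\theta(\Gamma(s'),\Gamma(s))\ge f(|\tau|),\qquad f(\tau)=\tau+\tfrac1{200}(\sin100\tau+\cos100\tau-1).$$

We have $f(0)=0$, $f'(0)=3/2$, $f'\ge1/4$ and $|f''|\le100$. In particular, $f(1/M)\ge1.495/M$.

Let $\rho=0.011$, so that $\rho^2=1.21/M$. For $0\le k<M$, write $\Gamma_k=\Gamma(k/M)=(u_k,v_k,z_k)$ and define

$$\Phi_k(u,v,z)=(u_k+\rho u,\ v_k+\rho v,\ z_k+\rho v_ku+\rho^2z).$$

Since $|u_k|,|v_k|\le0.1$ and $-0.0025\le z_k\le1.0025$, each $\Phi_k$ maps $U$ into $U$. Expanding $\theta$ gives

$$\theta(\Phi_jp',\Phi_ip)=\theta(\Gamma_j,\Gamma_i)+\rho(v_i-v_j)u-\rho v'(u_i-u_j)+\rho^2\theta(p',p).$$

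For $i=j$, the right side is $\rho^2\theta(p',p)$. For $i\ne j$, put $\tau=|i-j|/M$. The functions $u(s)$ and $v(s)$ are 10-Lipschitz, and $f(\tau)-4\rho\tau$ is increasing. So for $p,p'\in U$,

$$\operatorname{sgn}(i-j)\,\theta(\Phi_jp',\Phi_ip)\ge f(\tau)-4\rho\tau-1.1\rho^2\ge\frac{1.495-0.044-1.331}{M}=\frac{0.12}M.$$

List the points $\Phi_{k_1}\cdots\Phi_{k_L}(0)$ as $p_1,\dots,p_N$, in the lexicographic order of $(k_1,\dots,k_L)$. Two distinct words have a common prefix of length at most $L-1$. Since $1.21>M^{0.02}$, we obtain for $i\ne j$

$$\operatorname{sgn}(i-j)\,\theta(p_j,p_i)\ge\frac{0.12\,\rho^{2L-2}}M\ge\frac{\rho^{2L}}{13}\ge\frac{N^{-0.98}}{13}.$$

For $p_i=(u,v,z)$, set $s_i=i/N$, $y_i=\frac12(1,u,z)$ and $b_i=\frac12(uv-z,-v,1)$. These vectors lie in the unit ball, and $\langle b_j,y_i\rangle=\theta(p_j,p_i)/4$. This is the required ladder.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for $0<\varepsilon<1/2$,*

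$$c\,\varepsilon^{-1/2}\le Q_0(2,2,\varepsilon)\le Q(2,2,\varepsilon)\le C\varepsilon^{-1/2}.$$

*If $n\ge3(l-1)$, then $Q_0(n,l,\varepsilon)\ge c_l\,\varepsilon^{-0.505(l-1)}$. In particular, for two criteria and fixed $n\ge2$, $O(\varepsilon^{-1/2})$ queries suffice if and only if $n=2$.*

*Proof.* The upper bound is Theorem 2.1. The lower bounds follow from Lemma 3.3(b) and Examples 3.1 and 3.2, since $1/1.98>0.505$. □

**Remark 3.1.** The kernels $\theta$ in Lemma 3.4 and Example 3.2 are vertical displacements in Heisenberg groups. The idea of repeatedly replacing a vertical segment by a helix is borrowed from the vertical curves of anomalous dimension of Antonelli and Young [2024]. Logunov and Zakharov [2025] gave a related self-affine configuration of point–line pairs, without the ordering required here. The cube in Lemma 3.4 parallels the $O(\log^3N)$ bound for the approximate rank of the triangular sign matrix; see [Alon et al. 2013]. In Lemma 3.4 the dimension does not grow with $N$.

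**Remark 3.2.** The exact exponent in a fixed dimension is determined here only for $n=l=2$. In general, Theorems 2.1 and 3.1 place the possible saving over the exponent $l-1$ between $1/n$ and $C_ln^{-1/3}$. Theorem 2.1 counts queries only and makes no claim about the work between them.

## 4. A hardness theorem for polyhedral generalized vector quasivariational inequalities

In this section $\mathcal T$ is given explicitly by rational linear inequalities in the matrix entries, of total bit length $\Lambda$. The number $l$ is fixed and $n$ is part of the input.

We use the following consequence of the strong exponential time hypothesis (SETH) of Impagliazzo and Paturi [2001]: for no $\gamma<1$ can satisfiability of CNF formulas in $v$ variables be decided in time $2^{\gamma v}$ times a polynomial in the length of the formula.

As in [Matsui 1996], the reduction stores many bits in one real parameter, and part (a) below is close in spirit to that paper. The product variables are of the kind used by Sherali and Adams [1990]. The additional point is an error estimate that loses only a constant factor per digit. This gives the sharp exponent in part (b).

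**Theorem 4.1.** *Fix $l\ge2$ and consider explicitly given basic instances.*

(a) *Deciding whether $0$ solves GVQVI* (2) *is NP-hard. Hence so is testing whether any gap function vanishes at $0$.*

(b) *The value $\varphi(0)$ can be found within $\varepsilon$ in time $\varepsilon^{-(l-1)}\operatorname{poly}(\Lambda,\log(1/\varepsilon))$. Under SETH, there is no $\kappa>0$ for which a deterministic algorithm does so in time $\varepsilon^{-(l-1)+\kappa}\operatorname{poly}(\Lambda,\log(1/\varepsilon))$.*

*Proof.* For the upper bound, use (4) and solve a convex quadratic program at each point of a grid of $O(\varepsilon^{-m})$ points in $\Delta$.

For the lower bounds, fix an integer $p\ge1$ and put $M=2^p$ and $H=4M$. Take a CNF formula in $v$ variables, with at most $v$ literals in each clause. After adding fewer than $mp$ variables, we may assume that $v=mLp$. Divide the variables into groups of size $p$, indexed by $(a,k)$ with $1\le a\le m$ and $1\le k\le L$. Identify the assignments of a group with the digits $c\in\{0,\dots,M-1\}$.

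Introduce nonnegative variables $u^a_{kc}$ and $w^a_{kc,k'c'}$ subject to

$$\sum_cu^a_{kc}=1,\qquad\sum_{c'}w^a_{kc,k'c'}=u^a_{kc},\qquad\sum_cw^a_{kc,k'c'}=u^a_{k'c'},\qquad w^a_{kc,kc'}=0\quad(c\ne c').$$

The *mass* of a literal in group $(a,k)$ is the sum of $u^a_{kc}$ over the digits that make it true. Require also that the masses of the literals in each clause sum to at least 1. These conditions define a polytope $\Pi$. If $\Pi$ is empty, the formula is unsatisfiable, and linear programming detects this. So assume that $\Pi\ne\varnothing$. For a point of $\Pi$ and $\lambda\in\Delta$, put

$$\xi^a_{kc}=\sum_{k',c'}w^a_{kc,k'c'}\,c'H^{-k'}\in[0,1],\qquad r^a_{kc}=m\lambda_au^a_{kc}-\xi^a_{kc}.$$

A satisfying assignment with digits $c^a_k$ gives a 0–1 point of $\Pi$. At this point all $r^a_{kc}$ vanish for the vector $\lambda\in\Delta$ with $m\lambda_a=\sum_kc^a_kH^{-k}$, $a\le m$.

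Conversely, suppose that some point of $\Pi$ and some $\lambda\in\Delta$ satisfy

$$\sum_c|r^a_{kc}|\le\zeta<\frac{(20M)^{-L}}v\qquad\text{for all }a,k. \tag{11}$$

We show that the formula is satisfiable. Fix $a$ and drop the superscript. For $k=1,\dots,L$ in turn, let $c_k$ be a digit nearest to

$$\chi_k=H^k\Big(m\lambda_a-\sum_{k'<k}c_{k'}H^{-k'}\Big),$$

and put $G_k=H^{-k}\sum_cu_{kc}|c-c_k|$. Splitting $\xi_{kc}$ according to $k'<k$, $k'=k$ and $k'>k$ gives

$$r_{kc}=H^{-k}u_{kc}(\chi_k-c-\tau_{kc})-\pi_{kc},$$

where $0\le\tau_{kc}\le(M-1)/(H-1)\le1/4$ and

$$\pi_{kc}=\sum_{k'<k}\sum_{c'}w_{kc,k'c'}(c'-c_{k'})H^{-k'}.$$

The marginal conditions give $\sum_c|\pi_{kc}|\le\sum_{k'<k}G_{k'}$. For $c\ne c_k$ we have $|\chi_k-c|\ge|c-c_k|/2$, and so $|\chi_k-c-\tau_{kc}|\ge|c-c_k|/4$. Therefore

$$G_k\le4\Big(\zeta+\sum_{k'<k}G_{k'}\Big).$$

By induction $G_k\le5^k\zeta$, whence

$$1-u_{kc_k}\le H^kG_k\le(20M)^L\zeta<1/v.$$

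Do this for every $a$, and consider the assignment given by the chosen digits. Each literal that it makes false has mass less than $1/v$. Hence every clause contains a true literal.

It remains to encode $\Pi$ by matrices. Use one column for each coordinate of $\Pi$ and one for each triple $(a,k,c)$, and let $n$ be the total number of columns. Let $\mathbf e_a$ denote the coordinate vectors of $R^l$, and let $\mathbf 1$ be their sum. Define $\mathcal T$ to consist of the matrices $t$ such that $nt$ has the following properties:

- all its entries lie in $[-1,1]$;
- the differences between the first and second entries of its columns of the first kind form a point $(u,w)\in\Pi$;
- its column $(a,k,c)$ equals $u^a_{kc}\mathbf e_a-m^{-1}\xi^a_{kc}\mathbf 1$.

Then $\mathcal T\subset\mathcal M$ is a nonempty polytope, with a description of polynomial length for fixed $p$ and $l$. For $\lambda\in\Delta$, the $(a,k,c)$ coordinate of $t^\top\lambda$ is $r^a_{kc}/(mn)$. A coordinate of $\Pi$ with value $\omega\in[0,1]$ can be represented by the column $\omega(\mathbf e_1-\lambda_1\mathbf 1)$, which is orthogonal to $\lambda$.

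By (4), a satisfiable formula therefore gives $\varphi(0)=0$. For an unsatisfiable formula (11) always fails, so

$$-\varphi(0)\ge\frac{(20M)^{-L}}{vMmn}. \tag{12}$$

Taking $p=1$ proves (a).

For (b), we may assume $\kappa<m$. Let $\varepsilon$ be one third of the right side of (12). An algorithm with the stated running time would decide satisfiability in time

$$(20M)^{L(m-\kappa)}=2^{\gamma v},\qquad\gamma=\Big(1+\frac{\log_220}p\Big)\Big(1-\frac\kappa m\Big),$$

up to a polynomial factor. For large $p$ we have $\gamma<1$, contrary to SETH. □
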